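# A bundle method with optimal number and precision of worst case evaluations for smooth robust optimization in many variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust problems $\min_{x\in\mathbb R^n}\max_{u\in\mathcal U}v(x,u)$ with compact $\mathcal U\subset\mathbb R^m$, in which the worst case can only be computed up to a requested tolerance. Kuchlbauer, Liers and Stingl proved asymptotic convergence of an adaptive bundle method when $v$ is locally Lipschitz and lower $C^1$ and a level set is bounded. Under the same assumptions, we give a method whose inner loops are all finite, whose accumulation points are Clarke stationary, and whose number of worst case evaluations is explicitly bounded.

If $v$ has a Lipschitz gradient, or is a convex Lipschitz function of a map with Lipschitz Jacobian, the method finds an $\varepsilon$-stationary point with $O(\varepsilon^{-4+4/(m+2)})$ evaluations, independently of $n$. This improves the known dimension-free order $\varepsilon^{-4}$ for every $m$. For $v$ with Lipschitz gradient, small $\varepsilon$ and large $n$, both the number of evaluations and their tolerance are optimal up to absolute constants, also among randomized algorithms. The lower bound survives if the algorithm is granted exponentially many coarse worst case evaluations, and almost as many local evaluations of $v$ as a grid search over $\mathcal U$ would use.

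## 1 Introduction

A robust optimization problem asks for a decision whose worst outcome over a given set of scenarios is as good as possible. We consider the minimax form

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\max_{u\in\mathcal U}v(x,u),\tag{1}$$

where $\mathcal U\subset\mathbb R^m$ is compact and $v$ is locally Lipschitz and lower $C^1$. Neither convexity in $x$ nor concavity in $u$ is assumed. Computing $f(x)$ is therefore a global optimization problem, and we only assume that it can be solved approximately.

**Assumption 1.1.** Given $x$ and a tolerance $\eta>0$, an oracle returns a scenario $u\in\mathcal U$ with $v(x,u)\ge f(x)-\eta$, the value $v(x,u)$, and some $g\in\partial_xv(x,u)$.

This is the setting of Kuchlbauer, Liers and Stingl [KLS22]. The vector $g$ can be far from $\partial f(x)$, so the inexact bundle theory of [Nol13; HSS16] does not apply directly. The main theorem of [KLS22], Theorem 4.11, bounds $\operatorname{dist}(0,\partial f(\bar x))$ at accumulation points $\bar x$ of the serious iterates by an algorithmic constant. Their Corollary 4.13 makes this constant zero by tightening the tolerances. These results are asymptotic, and an inner loop need not terminate. In their experiments, the running time is largely governed by the adversarial problem. It is thus natural to ask how often, and how precisely, this problem has to be solved.

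The known answers come from weakly convex optimization. For smooth Lipschitz $v$, gradient steps at approximate worst cases reach an $\varepsilon$-stationary point after $O(\varepsilon^{-4})$ oracle calls [JNJ20]. The same order holds for subgradient and bundle methods on general weakly convex Lipschitz functions [DD19; LMZ23]. Li and Pan [LP26] recently showed that it is optimal for that class, also for randomized algorithms; see also [Liu26].

Better orders in $\varepsilon$ are known when $f$ has finitely many smooth pieces [ZS25], or at the price of a factor $n$ through cutting plane techniques [Dav+22]. For convex problems, a cutting plane method that adapts its working dimension is given in [Gla26]. To our knowledge, $\varepsilon^{-4}$ is the best available order for (1) that is independent of $n$ and allows a continuum of scenarios without concavity or error bound assumptions.

Our contributions are the following.

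1. Under the assumptions of [KLS22, Theorem 4.11], we obtain finite inner loops, Clarke stationarity of all accumulation points, and an explicit bound on the number of oracle calls (Theorem 4.3).

2. Suppose that $\nabla v$ is $L$-Lipschitz, that $\mathcal U$ has diameter at most $D$, and that the initial gap is at most $\Delta$. For $\varepsilon\le\min\{LD,\sqrt{L\Delta}\}$, the method needs
$$O\Big(\frac{L\Delta}{\varepsilon^2}\Big(\frac{LD}{\varepsilon}\Big)^{\frac{2m}{m+2}}\Big)\tag{2}$$
calls with tolerance $\varepsilon^2/(50L)$, where the implied constant is absolute (Theorem 5.1). This is $O(\varepsilon^{-8/3})$ for one uncertain parameter and $O(\varepsilon^{-3})$ for two. The same exponent holds for the nonsmooth penalty formulations of [KLS22] with $C^2$ data.

3. For $L$-Lipschitz $\nabla v$, small $\varepsilon$ and large $n$, the count (2) and the tolerance are both optimal up to absolute constants (Theorem 6.1). Calls with a much larger tolerance do not help unless there are exponentially many. Local evaluations of $v$, as used in scenario pools or local search, do not help either until their number is within a factor $C^m$ of the cost of grid search.

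The trial step combines the level idea of [LNN95] with a regularized form of the method of inscribed ellipsoids [TKE88]. Its subproblem is essentially the Gaussian margin machine of [CMP09]. The exponent $2m/(m+2)$ is the reciprocal of the rate $\frac12+\frac1m$ familiar from sparse approximation in convex hulls [Mak96; SX22]. The lower bound draws on chain constructions [Car+20; LP26], on string guessing [BGP17], and on the hidden bumps of global optimization [NY83]. Its specific difficulty is that all stages of the chain must share one $m$-dimensional scenario set while $v$ stays jointly smooth.

Section 2 collects definitions, and Section 3 introduces the quantities that enter our bounds. Section 4 presents the method and its convergence, and Section 5 applies it to smooth and penalized problems. Section 6 treats optimality. The longer proofs are in Appendices A and B.

## 2 Preliminaries

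We write $B(x,r)$ for the closed Euclidean ball and $\|a\|_S=(a^TSa)^{1/2}$. Logarithms are natural, and $\partial$ is the Clarke subdifferential. From [Cla90] we use that $\partial f$ is locally bounded and has a closed graph, together with Fermat's rule and the sum, chain and finite maximum rules.

A function is *lower $C^1$* if it is locally the maximum of a compactly indexed family of functions whose values and gradients are jointly continuous in the variable and the index. We only need the following characterization.

**Proposition 2.1** ([DG04]). *A locally Lipschitz function $F$ on a Euclidean space is lower $C^1$ if and only if, for every $\varepsilon'>0$, every point has an open ball around it on which*
$$F(ta+(1-t)b)\le tF(a)+(1-t)F(b)+\varepsilon't(1-t)\|a-b\|,\qquad t\in[0,1].\tag{3}$$

**Definition 2.2.** A point $x$ is *$(\delta,\varepsilon)$-stationary* if some $\hat x\in B(x,\delta)$ satisfies $\operatorname{dist}(0,\partial f(\hat x))\le\varepsilon$. When a smoothness constant $L$ is given, *$\varepsilon$-stationary* means $(\varepsilon/L,\varepsilon)$-stationary.

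For $L$-weakly convex $f$, this agrees up to constants with the Moreau envelope criterion of [DD19; JNJ20; LP26]. Indeed, let $x^+$ minimize $f+L\|\cdot-x\|^2$, so that the envelope gradient is $2L(x-x^+)$. If its norm is at most $\varepsilon$, then $x$ is $\varepsilon$-stationary. Conversely, if $x$ is $\varepsilon$-stationary, strong convexity gives $\|x^+-\hat x\|\le3\varepsilon/L$, so the norm is at most $8\varepsilon$.

The next lemma is an elementary case of Ekeland's principle.

**Lemma 2.3.** *If $f(x)-\min_{B(x,\delta)}f<\varepsilon\delta$, then $x$ is $(\delta,\varepsilon)$-stationary.*

*Proof.* The function $f+\varepsilon\|\cdot-x\|$ is larger on the boundary of $B(x,\delta)$ than at $x$. It therefore has an interior minimizer $\hat x$, and $0\in\partial f(\hat x)+B(0,\varepsilon)$. ∎

## 3 Robust optimization with inexact worst cases

Throughout, $v$ is locally Lipschitz and lower $C^1$, $\mathcal U$ is compact, and Assumption 1.1 holds. For the starting point $x_1$, the set $\Omega=\{x: f(x)\le f(x_1)\}$ is assumed to be bounded, and $\Delta\ge f(x_1)-\min f$. We fix an initial radius $\delta_1>0$ and a compact convex set $X\supseteq\Omega+B(0,\delta_1)$.

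Our first quantity measures non-convexity. Let $\omega(r)$ be the least nonnegative number such that

$$v(y,u)\ge v(x,u)+g^T(y-x)-\omega(r)\|y-x\|\tag{4}$$

for all $x,y\in X$ with $\|y-x\|\le r$, all $u\in\mathcal U$ and all $g\in\partial_xv(x,u)$. It is nondecreasing in $r$, and finite by local Lipschitz continuity. The following is a uniform version of [KLS22, Lemma 4.4].

**Lemma 3.1.** *$\omega(r)\to0$ as $r\downarrow0$.*

*Proof.* Fix $\varepsilon'>0$ and cover $X\times\mathcal U$ by open balls on which $v$ satisfies (3). By compactness there is $r_0>0$ such that each ball of radius $r_0$ centered in $X\times\mathcal U$ lies in one of them. Let $\|y-x\|\le r_0/2$. For $x'$ near $x$ and $t\in(0,1)$, (3) gives
$$\frac{v(x'+t(y-x),u)-v(x',u)}t\le v(x'+y-x,u)-v(x',u)+\varepsilon'\|y-x\|.$$
As $x'\to x$ and $t\downarrow0$, the upper limit of the left side is at least $g^T(y-x)$. Hence $\omega(r_0/2)\le\varepsilon'$. ∎

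Our second quantity measures the variety of the vectors that the oracle can return near $x$. These lie in the bounded set
$$G(x,\delta):=\bigcup\{\partial_xv(y,u): y\in B(x,\delta),\ u\in\mathcal U\}.$$
For a bounded set $G$ and $\gamma>0$, put $\operatorname{diam}_RG=\sup_{g,g'\in G}\|g-g'\|_R$ and

$$\kappa(G,\gamma):=\inf_{0\prec R\preceq I}\Big\{\frac{(\operatorname{diam}_RG)^2}{\gamma^2}-\log\det R\Big\}.$$

The choices $R=I$ and $R=(1+\operatorname{diam}G/\gamma)^{-2}I$ show that

$$\kappa(G,\gamma)\le\min\Big\{\frac{(\operatorname{diam}G)^2}{\gamma^2},\ 1+2n\log\Big(1+\frac{\operatorname{diam}G}\gamma\Big)\Big\}.\tag{5}$$

A better bound holds for sets generated by $m$ parameters.

**Lemma 3.2.** *Let $m\ge1$ and $K\ge0$. Suppose that for every integer $i\ge0$ there is an affine subspace $A_i$ of dimension less than $2^i$ with $\operatorname{dist}(g,A_i)\le K2^{-i/m}$ for all $g\in G$. Then*
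$$\kappa(G,\gamma)\le34\max\{1,K/\gamma\}^{\frac{2m}{m+2}}.$$

*Proof.* Let $J\ge0$ be the least integer with $2^J\ge(K/\gamma)^{2m/(m+2)}$. Let $V_i$ be the sum of the direction spaces of $A_0,\dots,A_i$, so that $V_0=\{0\}$. For $i<J$, let $P_i$ be the orthogonal projector onto $V_{i+1}\cap V_i^\perp$. Its rank is less than $2^{i+1}$. Let $P_J$ project onto $V_J^\perp$, and set
$$R=\sum_{i=0}^J2^{-(1+2/m)(J-i)}P_i.$$
For $g,g'\in G$ we have $\|P_i(g-g')\|\le2K2^{-i/m}$. Thus
$$(\operatorname{diam}_RG)^2\le4K^22^{-2J/m}\sum_{i=0}^J2^{-(J-i)}\le8\gamma^22^J.$$
Moreover, $-\log\det R\le3\log2\sum_{i<J}(J-i)2^{i+1}\le9\cdot2^J$. Hence $\kappa(G,\gamma)\le17\cdot2^J$, and the claim follows from the choice of $J$. ∎

## 4 An adaptive bundle method

An inner loop works with a serious iterate $x$, a radius $\delta$ and a target slope $\gamma$. At trial points $y^0=x,y^1,\dots$ in $B(x,\delta)$, it calls the oracle with tolerance $\gamma\delta/2$ and receives $u_k$, $F_k=v(y^k,u_k)$ and $g_k$. The cutting planes and the working model are
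$$\ell_k(y)=F_k+g_k^T(y-y^k),\qquad\phi_k=\max_{0\le i\le k}\ell_i.$$
No downshift is applied. We encode $\ell_i$ by the vector $a_i=(g_i,b_i)\in\mathbb R^{n+1}$ with $b_i=\gamma+(\ell_i(x)-F_0)/\delta$. Then

$$a_i^T(d,1)=\frac{\ell_i(x+\delta d)-(F_0-\gamma\delta)}\delta.\tag{6}$$

Let $\mathcal C=\{t(d,1):t\ge0,\ \|d\|\le1\}$, which is a convex cone. Trial points are obtained from the program

$$\begin{aligned}\min_{w\in\mathcal C,\ S\succ0}\quad&\Psi(w,S):=\|w\|^2+\operatorname{tr}(S-I)-\log\det S\\ \text{s.t.}\quad&a_i^Tw+\|a_i\|_S\le0,\qquad0\le i\le k.\end{aligned}\tag{$P_k$}$$

The constraints ask that a whole ellipsoid around $w$ satisfy the level inequalities. Since $b_0=\gamma$, we have $a_0\ne0$. Every feasible $w$ is therefore nonzero and determines $d$.

The program is convex in $(w,S^{1/2})$. It is also invariant under reflection in the span $V$ of $a_0,\dots,a_k$ and the last unit vector. One may hence take $w\in V$ and $S$ block diagonal with the identity on $V^\perp$. This leaves matrices of order at most $k+2$, whatever $n$ is.

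### 4.1 Algorithm

**Algorithm 1.** Choose $x_1$, $\delta_1>0$ and a positive nondecreasing function $\gamma(\cdot)$ with $\gamma(\delta)\to0$ as $\delta\downarrow0$. For $j=1,2,\dots$:

1. *Initialization.* Set $x=x_j$, $\delta=\delta_j$, $\gamma=\gamma(\delta_j)$, $y^0=x$ and $k=0$.
2. *Worst case evaluation.* Call the oracle at $y^k$ with tolerance $\gamma\delta/2$.
3. *Serious step.* If $F_k\le F_0-\gamma\delta$, set $x_{j+1}=y^k$ and $\delta_{j+1}=\min\{2\delta,\delta_1\}$, and pass to the next $j$.
4. *Certificate.* If $\min_{B(x,\delta)}\phi_k\ge F_0-2\gamma\delta$, set $x_{j+1}=x$ and $\delta_{j+1}=\delta/2$, and pass to the next $j$.
5. *Trial step.* Find a feasible point $(w_k,S_k)$ of $(P_k)$ whose value is within $1/100$ of the infimum. Write $w_k=t(d,1)$ and set $y^{k+1}=x+\delta d$. Increase $k$ and go to Step 2.

The method uses neither $\omega$ nor $\kappa$, and it does not need to know $m$.

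### 4.2 Convergence of the algorithm

We begin with the inner loop. Each new cut raises the computed value of $(P_k)$ by a fixed amount. As long as Step 4 fails, this value is bounded in terms of $\kappa$. The details are in Appendix A.1.

**Lemma 4.1.** *Whenever Step 5 is reached, $(P_k)$ is feasible. An inner loop at $x\in\Omega$ ends after at most*
$$41\Big[\Big(3+\frac{\omega(\delta)}\gamma\Big)^2+\kappa\big(G(x,\delta),\gamma\big)\Big]\tag{7}$$
*oracle calls.*

Both exits give information on the exact function $f$.

**Lemma 4.2.** *A serious step satisfies $f(x_{j+1})\le f(x_j)-\gamma\delta/2$. At a certificate, $x_j$ is $(\delta,\,3\gamma+2\omega(2\delta))$-stationary.*

*Proof.* In Step 3 we have $f(y^k)\le F_k+\gamma\delta/2\le f(x)-\gamma\delta/2$. In particular, all $x_j$ lie in $\Omega$. In Step 4, (4) gives for $y\in B(x,\delta)$ that
$$f(y)\ge\phi_k(y)-2\delta\omega(2\delta)\ge f(x)-\big(\tfrac52\gamma+2\omega(2\delta)\big)\delta.$$
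Now apply Lemma 2.3. ∎

The result for the outer loop is proved in Appendix A.2.

**Theorem 4.3.** *Let $v$ be locally Lipschitz and lower $C^1$, let $\mathcal U$ be compact and $\Omega$ bounded, and let Assumption 1.1 hold. Then Algorithm 1 has the following properties.*

1. *Every inner loop is finite and obeys the bound (7).*
2. *We have $\delta_j\to0$, and every accumulation point $\bar x$ of $(x_j)$ satisfies $0\in\partial f(\bar x)$.*
3. *Let $\delta=2^{-l}\delta_1$ with an integer $l\ge0$. A certificate with radius $\delta$ occurs within the first*
$$\frac{4\Delta}{\delta\gamma(\delta)}+l+1$$
*outer iterations. Up to the first such certificate, all radii are at least $\delta$.*

### 4.3 Stopping criterion

Step 4 is a computable stopping test. Given $\varepsilon>0$, choose $\delta_1$ with $\omega(2\delta_1)\le\varepsilon/5$, set $\gamma(\delta_1)=\varepsilon/5$, and stop at the first certificate. By Lemma 4.2, the result is $(\delta_1,\varepsilon)$-stationary. If $B_0$ bounds the subgradients in $\partial_xv$ on $X\times\mathcal U$, then (5) and Theorem 4.3 bound the number of calls by
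$$O\Big(\Big(1+\frac\Delta{\delta_1\varepsilon}\Big)\Big(1+\min\Big\{\frac{B_0^2}{\varepsilon^2},\ n\log\Big(1+\frac{B_0}\varepsilon\Big)\Big\}\Big)\Big).$$
When $\omega(r)=O(r)$, one method thus attains both $O(\varepsilon^{-4})$ and $O(n\varepsilon^{-2}\log\varepsilon^{-1})$.

## 5 Applications to smooth and penalized problems

Let $m\ge1$ and $\operatorname{diam}\mathcal U\le D$. We consider two classes and attach a constant $K$ to each.

**(S)** The function $v$ is $C^1$, and $\nabla_xv$ is $L$-Lipschitz on $X\times\mathcal U$. Put $K=3LD$.

**(C)** We have $v=h\circ c$, where $h:\mathbb R^p\to\mathbb R$ is convex and $1$-Lipschitz and $c$ is $C^1$. On $X\times\mathcal U$, the Jacobian $D_xc$ is $L$-Lipschitz and bounded by $B_0$ in operator norm. Put $K=(2p)^{1/m}\max\{3LD,B_0\}$.

After rescaling, (C) contains the $\ell_1$ penalty formulation of uncertain constraints in [KLS22, Section 3] whenever the data are $C^2$. The set $\mathcal U$ need not be convex or connected.

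**Theorem 5.1.** *In the setting of Theorem 4.3, assume (S) or (C), and let $\gamma(\delta)=\tau\delta$ with $\tau>0$. For $\delta=2^{-l}\delta_1$, Algorithm 1 finds a $(\delta,(3\tau+2L)\delta)$-stationary point within*
$$C\Big(\frac\Delta{\tau\delta^2}+l+1\Big)\Big(\frac{L^2}{\tau^2}+\max\Big\{1,\frac K{\tau\delta}\Big\}^{\frac{2m}{m+2}}\Big)\tag{8}$$
*oracle calls, where $C$ is an absolute constant. In particular:*

1. *For any fixed $\tau$ and $\delta_1$, an $\varepsilon$-stationary point is found within $O(\varepsilon^{-4+4/(m+2)})$ calls as $\varepsilon\downarrow0$. The implied constant depends only on $\tau,\delta_1,L,K,\Delta$.*
2. *For $\tau=L$ and $\delta_1=\varepsilon/(5L)$, the first certificate gives an $\varepsilon$-stationary point. It takes*
$$O\Big(\big(1+L\Delta/\varepsilon^2\big)\max\{1,K/\varepsilon\}^{\frac{2m}{m+2}}\Big)$$
*calls, all with tolerance $\varepsilon^2/(50L)$. The implied constant is absolute.*

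*Proof.* In case (S), Taylor's formula gives $\omega(r)\le Lr/2$. In case (C), we have $\partial_xv=(D_xc)^T\partial h(c)$ and
$$v(y,u)\ge h\big(c(x,u)+D_xc(x,u)(y-x)\big)-\tfrac L2\|y-x\|^2.$$
Convexity of $h$ then gives the same bound on $\omega$.

For every integer $q\ge1$, the set $\mathcal U$ contains a net of at most $q$ points with mesh $r=3Dq^{-1/m}$. One point suffices if $r\ge D$. Otherwise a maximal $r$-separated subset has at most $(1+2D/r)^m\le q$ points, by comparison of volumes.

Fix $x\in\Omega$. We define a set $G_x$ that satisfies the hypothesis of Lemma 3.2 with the constant $K$.

- In case (S), let $G_x=\{\nabla_xv(x,u):u\in\mathcal U\}$. Let $A_i$ be the affine hull of the gradients on the net with $q=2^i$.
- In case (C), let $G_x=\{D_xc(x,u)^T\lambda:u\in\mathcal U,\ \|\lambda\|\le1\}$. If $2^i\le p$, take $A_i=\{0\}$. Otherwise let $A_i$ be spanned by the rows of the Jacobians on the net with $q=\lfloor(2^i-1)/p\rfloor\ge2^i/(2p)$.

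In both cases $G(x,\delta_j)\subseteq G_x+B(0,L\delta_j)$. For $\delta_j\ge\delta$, it follows that
$$\kappa\big(G(x,\delta_j),\tau\delta_j\big)\le2\kappa(G_x,\tau\delta_j)+\frac{8L^2}{\tau^2}\le68\max\Big\{1,\frac K{\tau\delta}\Big\}^{\frac{2m}{m+2}}+\frac{8L^2}{\tau^2}.$$
Theorem 4.3 and Lemma 4.2 now give (8). For the first special case, take the least $l$ with $(3\tau+2L)\delta\le\varepsilon$. For the second, take $l=0$. ∎

## 6 Optimality of the number and the precision of the evaluations

We now give the algorithm more than Assumption 1.1 provides. It may adaptively make two kinds of *requests*.

- A *worst case call* $(x,\eta)$ returns some $u\in\mathcal U$ with $v(x,u)\ge f(x)-\eta$, together with the germ of $v$ at $(x,u)$. The germ includes the value and all derivatives.
- A *local evaluation* returns the germ of $v$ at a pair $(x,u)$ chosen by the algorithm.

An *instance* is a function $v$ together with a fixed rule for answering worst case calls. We abbreviate
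$$T_\varepsilon=\frac{L\Delta}{\varepsilon^2},\qquad N_\varepsilon=\Big(\frac{LD}\varepsilon\Big)^{\frac{2m}{m+2}}.$$

**Theorem 6.1.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $L,D,\Delta>0$ and $0<\varepsilon\le c\min\{LD,\sqrt{L\Delta}\}$, and let $\mathcal U\subset\mathbb R^m$ be a ball of diameter $D$. Then there are a dimension $n\le CT_\varepsilon(N_\varepsilon+\log T_\varepsilon)$ and a finite family of instances, each with $v\in C^\infty$, $L$-Lipschitz $\nabla v$, coercive $f$ and $f(0)-\min f\le\Delta$, for which the following holds.*

*Suppose that a randomized algorithm makes, in every run, at most*

- *(a) $c\,T_\varepsilon N_\varepsilon$ worst case calls with tolerance below $C\varepsilon^2/L$,*
- *(b) $T_\varepsilon(cLD/\varepsilon)^m$ local evaluations, and*
- *(c) $c\,T_\varepsilon2^{cN_\varepsilon}$ requests in total.*

*Then on some instance its output is $\varepsilon$-stationary with probability at most $1/4$.*

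The proof is in Appendix B. The instances have about $T_\varepsilon$ stages, and passing a stage requires a password of about $N_\varepsilon$ bits. Each bit is stored in a small spike of $v(x,\cdot)$ at a hidden place. A precise worst case call reveals a bounded number of bits on average. A coarse call overlooks the spikes, and a local evaluation rarely finds one.

Theorem 5.1 shows that the count and the tolerance in (a) are sharp. The budget (b) is sharp up to a factor exponential in $m$, because grid search needs no worst case calls.

**Proposition 6.2.** *Let $\nabla v$ be $L$-Lipschitz and let $\mathcal U$ be a known ball of diameter $D$. Then $(1+25T_\varepsilon)(1+5LD/\varepsilon)^m$ local evaluations suffice to find an $\varepsilon$-stationary point.*

*Proof.* Put $\delta=\varepsilon/(5L)$ and take a $\delta$-net $\{u_i\}\subset\mathcal U$ with at most $(1+D/\delta)^m$ points. At the current point $x$, evaluate at all pairs $(x,u_i)$ and form
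$$\tilde f(y)=\max_i\ \max_{u\in\mathcal U\cap B(u_i,\delta)}\big\{v(x,u_i)+\nabla v(x,u_i)^T(y-x,u-u_i)\big\}.$$
Then $|\tilde f-f|\le L\delta^2$ on $B(x,\delta)$. Let $y$ minimize $\tilde f$ on this ball. If $\tilde f(y)\le\tilde f(x)-3L\delta^2$, move to $y$. This decreases $f$ by at least $L\delta^2$, so it happens at most $25T_\varepsilon$ times. Otherwise $f(x)-\min_{B(x,\delta)}f<5L\delta^2=\varepsilon\delta$, and Lemma 2.3 applies. ∎

Theorem 6.1 also limits what any adaptive choice of tolerances can achieve.

**Corollary 6.3.** *Fix $m,L,D,\Delta$ and $a\ge0$. Allow only worst case calls, and charge $1+\eta^{-a}$ for a call with tolerance $\eta$. Over the problems of Section 3 with $L$-Lipschitz $\nabla v$, $\operatorname{diam}\mathcal U\le D$ and arbitrary $n$, the least budget that yields an $\varepsilon$-stationary point with probability at least $1/2$ is $\Theta(\varepsilon^{-4+4/(m+2)-2a})$ as $\varepsilon\downarrow0$.*

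*Proof.* The upper bound is Theorem 5.1. A successful algorithm must exceed (a) or (c) in some run. Exceeding (a) has at least the stated cost, and (c) grows faster than any power of $1/\varepsilon$. ∎

## 7 Conclusion

For lower $C^1$ robust problems with a bounded level set, approximate worst cases suffice for finite inner loops and explicit complexity bounds. For smooth problems with many decision variables, the dimension of the uncertainty set determines the exact exponent $4-4/(m+2)$, and the required precision is of order $\varepsilon^2/L$.

These results count oracle calls. Algorithm 1 differs from the method of [KLS22], and its subproblem is more expensive than a quadratic program. It is intended for problems in which the adversary dominates the cost, and we have not tested it numerically. The lower bound makes no claim for small fixed $n$.

## A Proofs of the results from Section 4.2

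### A.1 Proof of Lemma 4.1

Put $d^i=(y^i-x)/\delta$. If Step 3 rejects $y^i$, then (6) gives

$$a_i^T(d^i,1)>0.\tag{9}$$

**i) Feasibility and an upper bound for $(P_k)$.** Suppose that Step 5 is reached at index $k$. Since Step 4 failed,
$$\mu:=-\min_{\|d\|\le1}\max_{i\le k}a_i^T(d,1)>\gamma.$$
Let $d^*$ attain the minimum. The affine function $d\mapsto g_i^Td+b_i$ is positive at $d^i$ and negative at $d^*$. Hence $|b_i|\le\|g_i\|$. By (4) we have $\ell_i(x)\le f(x)+\delta\omega(\delta)$, and so $b_i\le2\gamma+\omega(\delta)$.

Let $\bar g$ be the element of least norm in $\operatorname{conv}\{g_0,\dots,g_k\}$, so that $g_i^T\bar g\ge\|\bar g\|^2$ for all $i\le k$. If $\bar g\neq 0$, inserting $d=-\bar g/\|\bar g\|$ in the definition of $\mu$ gives
$$\|\bar g\|\le\mu+2\gamma+\omega(\delta).$$
This inequality is trivial if $\bar g=0$.

Fix $0\prec R\preceq I$, write $G=G(x,\delta)$, and put $t=3+(\omega(\delta)+\operatorname{diam}_RG)/\gamma$. As $\mu>\gamma$,
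$$\|g_i\|_R\le\|\bar g\|+\operatorname{diam}_RG\le\mu t.$$
Take $S=\operatorname{diag}(R,\lambda_{\min}(R))$ and $w=\sqrt2\,t\,(d^*,1)$. From $|b_i|\le\|g_i\|$ we get
$$\|a_i\|_S\le\sqrt2\|g_i\|_R\le\sqrt2\mu t\le-a_i^Tw.$$
Thus $(w,S)$ is feasible, and its value is at most $4t^2-2\log\det R$. Taking the infimum over $R$ yields

$$\inf(P_k)\le8\big[(3+\omega(\delta)/\gamma)^2+\kappa(G,\gamma)\big].\tag{10}$$

**ii) Every cut raises the value by at least $1/5$.** Let $(P_{-1})$ be the program without cuts. Its solution is $(w_{-1},S_{-1})=(0,I)$, with value $0$.

For $k\ge0$, write $(w,S)=(w_{k-1},S_{k-1})$ and $(w',S')=(w_k,S_k)$, with values $\Psi$ and $\Psi'$. By simultaneous diagonalization, $S=ZZ^T$ and $S'=ZE^2Z^T$, where $Z$ is invertible and $E$ is diagonal with entries $e_l>0$. Define
$$\bar w=\frac{w+w'}2,\quad q=\frac{w-w'}2,\quad S^{(1)}=ZEZ^T+qq^T,\quad S^{(2)}=Z\Big(\frac{I+E}2\Big)^2Z^T.$$

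Both pairs $(\bar w,S^{(1)})$ and $(\bar w,S^{(2)})$ are feasible for $(P_{k-1})$. To see this, let $i<k$ and put
$$s=-a_i^Tw\ge\|Z^Ta_i\|,\qquad s'=-a_i^Tw'\ge\|EZ^Ta_i\|.$$
Then $-a_i^T\bar w=(s+s')/2$. The Cauchy–Schwarz and triangle inequalities give
$$\|a_i\|_{S^{(1)}}^2\le ss'+\Big(\frac{s-s'}2\Big)^2=\Big(\frac{s+s'}2\Big)^2,\qquad\|a_i\|_{S^{(2)}}\le\frac{s+s'}2.$$

Next, $\|\bar w\|^2+\|q\|^2=(\|w\|^2+\|w'\|^2)/2$, and $E\preceq(I+E)^2/4\preceq(I+E^2)/2$. Also, $\log\det(ZEZ^T)$ is the mean of $\log\det S$ and $\log\det S'$. Therefore
$$\Psi(\bar w,S^{(1)})\le\frac{\Psi+\Psi'}2-\log\big(1+q^T(ZEZ^T)^{-1}q\big),$$
$$\Psi(\bar w,S^{(2)})\le\frac{\Psi+\Psi'}2-\sum_l\log\frac{(1+e_l)^2}{4e_l}.$$

All terms of the last sum are nonnegative. If some $e_l<1/2$, the sum exceeds $\log(9/8)$.

Otherwise $E\preceq2E^2$. By (9), $a_k\ne0$ and $a_k^Tw\ge0$, whereas $a_k^Tw'\le-\|a_k\|_{S'}$. Hence $a_k^Tq\ge\|a_k\|_{S'}/2$, and
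$$q^T(ZEZ^T)^{-1}q\ge\frac{(a_k^Tq)^2}{a_k^TZEZ^Ta_k}\ge\frac{\|a_k\|_{S'}^2/4}{2\|a_k\|_{S'}^2}=\frac18.$$

In both cases,
$$\Psi-\tfrac1{100}\le\inf(P_{k-1})\le\tfrac12(\Psi+\Psi')-\log\tfrac98.$$
It follows that $\Psi'-\Psi\ge2\log\frac98-\frac1{50}>\frac15$.

**iii) Conclusion.** If Step 5 is reached at index $k$, then $(k+1)/5\le\inf(P_k)+1/100$. By (10) the loop is finite. It makes $k+2$ calls if $k$ is the last such index, and one call if there is none. Since the bracket in (10) is at least $9$, the bound (7) follows. ∎

### A.2 Proof of Theorem 4.3

Part 1 follows by induction from Lemmas 4.1 and 4.2.

Every radius has the form $2^{-l}\delta_1$. Fix one such value $\delta$. By Lemma 4.2, at most $2\Delta/(\delta\gamma(\delta))$ serious steps have $\delta_j\ge\delta$. After the last of them, every radius $\delta_j\ge\delta$ is halved, and $\delta_j<\delta$ implies $\delta_{j+1}\le\delta$. Thus $\limsup_j\delta_j\le\delta$. Since $l$ was arbitrary, $\delta_j\to0$, and there are infinitely many certificates.

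The radius can first fall below $\delta$ only through a certificate with radius $\delta$. Each certificate halves the radius, and each serious step at most doubles it. Up to and including that certificate, the number of certificates therefore exceeds the number of serious steps by at most $l+1$. This proves part 3.

For large $j$, let $i=i(j)<j$ be the last earlier iteration that ended with a certificate. Then $i(j)\to\infty$. For large $j$, the iterations $i+1,\dots,j-1$ are serious steps that double the radius, so
$$\|x_j-x_i\|\le\delta_{i+1}+\dots+\delta_{j-1}\le\delta_j.$$
By Lemma 4.2, $x_j$ is $(\delta_j+\delta_i,\ 3\gamma(\delta_i)+2\omega(2\delta_i))$-stationary. Both parameters tend to zero, the second by Lemma 3.1. As $\partial f$ has a closed graph, part 2 follows. ∎

## B Proof of Theorem 6.1

We first construct normalized instances and rescale them in Section B.5.

### B.1 The instances

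Let $T\ge1$ be an integer. Let $\mathcal U$ be a ball of diameter $D'$, and assume that
$$N:=\big\lfloor(D'/40)^{2m/(m+2)}\big\rfloor\ge100.$$
Put $r=\sqrt N\le D'/40$, $Q=\lfloor T2^{N/20}/3\rfloor$ and $d=\lceil50\log(10TQ)\rceil$.

**Scenarios.** A maximal $a$-separated subset of a ball of radius $b$ in $\mathbb R^m$ has at least $(b/a)^m$ points. Since $(D'/(20r))^m\ge2N$, we can choose points $u_i^+,u_i^-$ for $1\le i\le N$, at mutual distance at least $5r$, in the concentric ball of radius $D'/4$. We call the balls $B(u_i^\pm,r)\subset\mathcal U$ *plateaus*.

Likewise, choose a maximal $\frac12$-separated set $o_0=0,o_1,\dots,o_P$ in $B(0,r/2)$. Then $P\ge r^m/2$, and

$$NP\ge\tfrac12N^{1+m/2}\ge(D'/240)^m.\tag{11}$$

The open balls of radius $1/4$ around the points $u_i^\pm+o_j$ are disjoint and lie in the plateaus.

**Hidden data.** An instance is indexed by the following data, for $1\le t\le T$ and $1\le i\le N$:

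- *keys* $\xi_t\in\{\pm1\}^d$,
- *passwords* $\sigma_t\in\{\pm1\}^N$,
- *positions* $j_{ti}\in\{1,\dots,P\}$.

The *peak* of the pair $(t,i)$ is $p_{ti}=u_i^{-\sigma_{ti}}+o_{j_{ti}}$.

**Auxiliary functions.** Fix $C^\infty$ functions $\psi,\Gamma,\chi:\mathbb R\to[0,1]$ with these properties:

- $\psi$ is nondecreasing, $\psi=0$ on $(-\infty,\frac15]$, $\psi'\ge1$ on $[\frac14,\frac12]$, and $\psi=1$ on $[1,\infty)$;
- $\Gamma=0$ on $(-\infty,\frac14]$ and $\Gamma=1$ on $[\frac12,\infty)$;
- $\chi=1$ on $(-\infty,\frac1{25}]$ and $\chi=0$ on $[\frac15,\infty)$.

The decision variable is $x=(y_1,\dots,y_T,z)\in(\mathbb R^d)^T\times\mathbb R^N$. Define
$$s_t=\frac1d\sum_{k=1}^d\xi_{tk}\tanh(\sqrt d\,y_{tk}),\qquad\Gamma_t=\Gamma(s_t),\qquad\Gamma_0=1,$$
$$\rho_t=(1-\Gamma_{t-1})^2+\sum_{l=t}^T\Gamma_l^2,\qquad\beta_t=\chi(\rho_t),\qquad\alpha_t=\chi\big(\|z-\sigma_t/r\|^2\big).$$

Stage $t$ is *active* at $x$ if $\rho_t<1/4$. At most one stage is active, since activity of both $t$ and $t'>t$ would give $\Gamma_{t'-1}<1/2$ and $\Gamma_{t'-1}>1/2$. If stage $t$ is not active at $x$, then $\beta_t$ vanishes near $x$.

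As a function of $s=(s_1,\dots,s_T)$, $\rho_t$ has a bounded diagonal Hessian, and $\|\nabla\rho_t\|\le2\|\Gamma'\|_\infty\sqrt{\rho_t}$. Hence an absolute constant $C_0\ge1$ bounds the gradients and Hessians of all $\beta_t$ with respect to $s$, and of all $\alpha_t$ with respect to $z$. Set
$$\Lambda=3C_0\big(1+(101C_0)^2\big),\qquad M=1+(1+2\Lambda)C_0,$$
$$\theta(a)=\Lambda N\arctan(a/r),\qquad\theta_0=\theta(1/r)\in(0,\Lambda].$$

**The objective.** With $\varphi_i^\pm(u)=\chi\big(\|u-u_i^\pm\|^2/(25r^2)\big)$, let

$$v_0(x)=\frac{\|x\|^2}{100}-M\sum_t\psi(s_t)-\sum_t\beta_t\alpha_ts_t,$$

$$v(x,u)=v_0(x)+\sum_i\big(\varphi_i^+(u)-\varphi_i^-(u)\big)\theta(z_i)+2\theta_0\sum_{t,i}\beta_t\,\chi\big(4\|u-p_{ti}\|^2\big).\tag{12}$$

The functions $\varphi_i^\pm$ have disjoint supports and equal $1$ on their plateaus. We call the terms of the last sum *spikes*. The spike of $(t,i)$ vanishes near every $u$ with $\|u-p_{ti}\|\ge1/4$.

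### B.2 Regularity and stationary points

**Lemma B.1.** *The gradient $\nabla v$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$. With $e_i=\theta(z_i)-\theta_0\sum_t\beta_t\sigma_{ti}$, we have*
$$f=v_0+\theta_0\sum_t\beta_t+\max_i|e_i|.\tag{13}$$
*The function $f$ is coercive, and $f(0)-\min f\le(M+2\Lambda+1)T$.*

*Proof.* Each $s_t$ depends only on $y_t$, and its value, gradient and Hessian have norm at most $1$. Consider a function of $(s,z)$ with bounded Hessian and uniformly bounded partial derivatives with respect to the $s_t$. By the chain rule, its Hessian with respect to $x$ is bounded independently of $T$ and $d$. This applies to $\beta_t$ and to both sums in $v_0$, because locally at most one $\beta_t$ is nonzero.

In each of the two sums in (12), locally at most one term is nonzero. We have $|\theta|\le2\Lambda r^2$, $|\theta'|\le\Lambda r$ and $|\theta''|\le\Lambda$. The first and second derivatives of $\varphi_i^\pm$ are $O(1/r)$ and $O(1/r^2)$. The factors of a spike are bounded together with their first two derivatives. Thus $\|\nabla^2v\|$ is bounded by an absolute constant.

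Outside the plateaus, $v-v_0\le\max_i|\theta(z_i)|$, and this value is attained at the center of a plateau. On the plateau around $u_i^\pm$, the maximum of $v-v_0$ is
$$\pm\theta(z_i)+\theta_0\sum_t\beta_t(1\mp\sigma_{ti})=\theta_0\sum_t\beta_t\pm e_i.$$
This proves (13). Finally, $f(x)\ge\|x\|^2/100-MT-1$ and $f(0)=2\theta_0\le2\Lambda$. ∎

**Lemma B.2.** *If $\operatorname{dist}(0,\partial f(x))\le1/100$, then $s_T>1/2$.*

*Proof.* Let $g\in\partial f(x)$ with $\|g\|\le1/100$. By (13) and the maximum rule, $g$ is the gradient at $x$ of
$$v_0+\theta_0\sum_t\beta_t+\sum_i\lambda_ie_i=:\frac{\|x\|^2}{100}+\Phi(s,z)$$
for a fixed vector $\lambda$. It satisfies $\|\lambda\|_1\le1$ and $\lambda_ie_i(x)\ge0$. Moreover, $\|\lambda\|_1=1$ unless all $e_i(x)$ vanish.

**i) No index $t$ has both $s_t\le1/2$ and $\mu:=-\partial\Phi/\partial s_t\ge1$.** Suppose that $t$ does, and put $a_k=\xi_{tk}\sqrt d\,y_{tk}$. Since $s_t$ is the mean of the numbers $\tanh a_k$ and $\frac45\tanh2-\frac15>\frac12$, more than $d/5$ indices have $a_k\le2$. The component of $g$ belonging to $y_{tk}$ is
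$$\frac{\xi_{tk}}{\sqrt d}\Big(\frac{a_k}{50}-\frac\mu{\cosh^2a_k}\Big).$$
For $a_k\le2$ the bracket is at most $-0.03$. This is clear for $a_k<-2$, and for $|a_k|\le2$ it follows from $\cosh^{-2}2>0.07$. Hence $\|g\|\ge0.03/\sqrt5>1/100$, a contradiction.

**ii) No $s_t$ lies in $[\frac14,\frac12]$.** Otherwise $\partial\Phi/\partial s_t\le-M+C_0+2\Lambda C_0=-1$, contrary to i). Thus every $\Gamma_t$ is constant near $x$ and equals $0$ or $1$.

**iii) We have $\Gamma_T=1$.** Suppose not, and let $t-1<T$ be the largest index with $\Gamma_{t-1}=1$. Then $s_t<1/4$. Near $x$, we have $\beta_t=1$ and all other $\beta_l$ vanish.

Put $w=z-\sigma_t/r$ and $b_i=\lambda_i\theta'(z_i)$. Since $e_i=\theta(z_i)-\theta(\sigma_{ti}/r)$ has the sign of $w_i$, we have $b^Tw\ge0$. The $z$-block of $g$ is $z/50-s_t\nabla\alpha_t+b$, so
$$\|b+w/50\|\le\tfrac1{100}+\tfrac1{50}+C_0\le2C_0.$$
Consequently $\|b\|\le2C_0$ and $\|w\|\le100C_0$, whence $|z_i|\le101C_0$. It follows that
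$$2C_0\ge\|b\|\ge\frac{\Lambda\sqrt N\,\|\lambda\|}{1+(101C_0)^2}\ge3C_0\|\lambda\|_1.$$
Thus $\|\lambda\|_1<1$, all $e_i(x)$ vanish, and $w=0$. But then $\alpha_t=1$ and $\partial\Phi/\partial s_t=-M\psi'(s_t)-1\le-1$, contrary to i).

By ii) and iii), $s_T>1/2$. ∎

### B.3 The oracle

Given $x$, put $\zeta_i=1$ if $z_i\ge0$ and $\zeta_i=-1$ otherwise. Order the indices $i$ by decreasing $|z_i|$, breaking ties by index. A worst case call is *coarse* if $\eta\ge2\Lambda$ and *fine* otherwise.

If the call is coarse, or if no stage is active, the oracle returns $u_i^{\zeta_i}$ for the first index $i$ in the order. The value there is $v_0+\max_i|\theta(z_i)|$. By (13), this is within $2\theta_0\le2\Lambda$ of $f(x)$, and it equals $f(x)$ if no stage is active. All spikes vanish near this scenario.

If the call is fine and stage $t$ is active, the oracle *selects* the pair $(t,i)$, where $i$ is the first index in the order that maximizes $|e_i|$. It returns the better of the scenarios $p_{ti}$ and $u_i^{\sigma_{ti}}$, with preference for $p_{ti}$ in a tie. By the proof of (13), this is an exact maximizer.

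The selected pair does not depend on the positions. Furthermore, $|e_i|\le|\theta(z_i)|+\theta_0\beta_t$, with equality if $\sigma_{ti}\ne\zeta_i$. This gives the following property.

**(O)** Read the bits of $\sigma_t$ in the given order until the first index with $\sigma_{ti}\ne\zeta_i$, or to the end if there is none. The bits read determine the selected index, and they include its bit.

### B.4 The probability of success

A request at $x$ *shows key $t$* if $s_t\ge1/5$. It *opens gate $t$* if stage $t$ is active and $\|z-\sigma_t/r\|^2<1/4$. If it does not open gate $t$, then $\beta_t\alpha_t$ vanishes near $x$. If it opens gate $t\ge2$, then $\Gamma_{t-1}>1/2$, so it shows key $t-1$.

**Lemma B.3.** *Draw all hidden data independently and uniformly. Suppose that an algorithm makes at most $NT/40$ fine calls, at most $NTP/1600$ local evaluations, and at most $Q-1$ requests in total. Then its output is $(\frac1{100},\frac1{100})$-stationary with probability at most $1/4$.*

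*Proof.* We fix the random seed of the algorithm and treat its output as one further coarse call. Each of the three kinds of hidden data is examined with the other two held fixed.

**i) Keys.** With probability at least $9/10$, for every $t$, each request that shows key $t$ comes after a request that opens gate $t$.

To prove this, fix $t$ and all data except $\xi_t$. Consider the auxiliary run, cut off after $Q$ requests, in which $s_t$ is replaced by $0$ in (12) and in the oracle rule. Its requests do not depend on $\xi_t$. A request that neither shows key $t$ nor opens gate $t$ receives the same answer in both runs, because $\psi(s_t)$, $\Gamma_t$ and $\beta_t\alpha_t$ vanish near its point $x$. The requests of the two runs therefore agree up to and including the first one that shows key $t$ or opens gate $t$.

If that request shows key $t$, then one of at most $Q$ fixed points has $s_t\ge1/5$. By Hoeffding's inequality, this has probability at most $Q\exp(-d/50)\le1/(10T)$. A union bound over $t$ gives the claim.

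**ii) Positions.** Fix the keys and passwords. A local evaluation at $(x,u)$ *probes* position $j\ge1$ of the pair $(t,i)$ if stage $t$ is active and $\|u-u_i^\pm-o_j\|<1/4$ for one of the two signs. It probes at most one position of one pair. The probe is a *hit* if $j=j_{ti}$. If a local evaluation is not a hit, all spikes vanish near $(x,u)$.

A pair becomes *exposed* when it is first hit or selected. Let $H$ be the number of pairs that become exposed through a hit.

The run depends on the positions only through the outcomes of probes and the positions of exposed pairs. Given this history, the position of an unexposed pair is uniform among its unprobed positions. A probe of such a pair with fewer than $P/2$ earlier probes therefore hits with probability at most $2/P$. With $E=NTP/1600$, at most $2E/P$ pairs receive $P/2$ or more probes. Hence
$$\mathbb E[H]\le4E/P=NT/400.$$
By Markov's inequality, $H\le NT/40$ with probability at least $9/10$.

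**iii) Passwords.** Fix the keys and positions. We count the password arrays $\sigma$ for which all gates are opened and $H\le NT/40$.

We encode such an array by a set and a binary string. The set consists of the numbers of the $T$ requests that open a gate for the first time. A decoder simulates the run. At each request it knows $x$, the signs $\zeta_i$ and the active stage, and it knows whether the request is a hit. When it needs a bit $\sigma_{ti}$ for the first time, it takes the next symbol of the string, which is $1$ exactly if $\sigma_{ti}\ne\zeta_i$.

If no stage is active, the answer does not depend on $\sigma$. If stage $t$ is active, there are three cases.

- Gate $t$ was opened earlier. Then $\sigma_t$ is already known, and so is the answer.
- The request opens gate $t$ for the first time, as indicated by the set. The decoder reads all remaining bits of $\sigma_t$. Every index with $\sigma_{ti}\ne\zeta_i$ contributes at least $1/N$ to $\|z-\sigma_t/r\|^2<1/4$. Fewer than $N/4$ ones are therefore used.
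- Gate $t$ has not been opened and is not opened now. Then the germ of $v_0$ can be computed without $\sigma$. For a fine call, the decoder proceeds as in (O), which uses at most one symbol $1$. For a hit, it needs only $\sigma_{ti}$, and this bit is new only if the hit exposes the pair. All other requests need no bits.

In every case the decoder can compute the answer. At the end it has read all $NT$ bits, so the encoding is injective. The string has length $NT$ and contains at most $NT(\frac14+\frac1{40}+\frac1{40})=0.3NT$ ones.

The binary entropy of $0.3$ is below $0.89$, and $\binom QT\le(3Q/T)^T\le2^{0.05NT}$. Hence there are at most $2^{0.94NT}$ such arrays. Their probability is at most $2^{-0.06NT}\le1/64$.

**iv) Conclusion.** Suppose that the output is $(\frac1{100},\frac1{100})$-stationary. Since $s_T$ is $1$-Lipschitz, Lemma B.2 implies that the output shows key $T$. On the event in i), gate $T$ was then opened, so key $T-1$ was shown. By induction, all gates were opened. The probability of success is therefore at most $\frac1{10}+\frac1{10}+\frac1{64}<\frac14$. ∎

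### B.5 Rescaling

Put $\nu=100L_0\varepsilon/L$ and $D'=D/\nu$. Apply the construction to the ball $\mathcal U/\nu$, and define
$$\hat v(x,u)=\frac{L\nu^2}{L_0}\,v(x/\nu,u/\nu).$$
Then $\nabla\hat v$ is $L$-Lipschitz. Subgradients are multiplied by $100\varepsilon$, while values and tolerances are multiplied by $10^4L_0\varepsilon^2/L$. An $\varepsilon$-stationary point $x$ of the rescaled problem gives a $(\frac1{100},\frac1{100})$-stationary point $x/\nu$ of the normalized one. Fine calls are those with tolerance below $2\cdot10^4\Lambda L_0\,\varepsilon^2/L$.

Choose
$$T=\Big\lfloor\frac{T_\varepsilon}{10^4L_0(M+2\Lambda+1)}\Big\rfloor.$$
By Lemma B.1, the rescaled initial gap is at most $\Delta$.

We have $D'=LD/(100L_0\varepsilon)$ and $\frac23\le\frac{2m}{m+2}<2$. For a small absolute constant $c$, the hypothesis on $\varepsilon$ thus ensures $T\ge1$ and $N\ge100$. Moreover, $T$ and $N$ are within absolute factors of $T_\varepsilon$ and $N_\varepsilon$.

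Take $C\ge2\cdot10^4\Lambda L_0$. By (11), after decreasing $c$ if necessary, the budgets (a), (b) and (c) imply those of Lemma B.3. The dimension is $n=Td+N=O(T_\varepsilon(N_\varepsilon+\log T_\varepsilon))$. Lemma B.3 bounds the average probability of success over the family by $1/4$, so this bound holds for some instance. ∎

## References

[BGP17] Braun, G., Guzmán, C., and Pokutta, S. "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory". In: *IEEE Trans. Inform. Theory* 63 (2017).

[Car+20] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. "Lower bounds for finding stationary points I". In: *Math. Program.* 184 (2020).

[Cla90] Clarke, F. H. *Optimization and nonsmooth analysis*. SIAM, 1990.

[CMP09] Crammer, K., Mohri, M., and Pereira, F. "Gaussian margin machines". In: *AISTATS*, PMLR 5 (2009), pp. 105–112.

[Dav+22] Davis, D., Drusvyatskiy, D., Lee, Y. T., Padmanabhan, S., and Ye, G. "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions". In: *NeurIPS* (2022).

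[DD19] Davis, D. and Drusvyatskiy, D. "Stochastic model-based minimization of weakly convex functions". In: *SIAM J. Optim.* 29 (2019).

[DG04] Daniilidis, A. and Georgiev, P. "Approximate convexity and submonotonicity". In: *J. Math. Anal. Appl.* 291 (2004), pp. 292–301.

[Gla26] Gladin, E. *Dimension-adaptive accuracy certificates for convex optimization*. 2026. arXiv:2610.11448.

[HSS16] Hare, W., Sagastizábal, C., and Solodov, M. "A proximal bundle method for nonsmooth nonconvex functions with inexact information". In: *Comput. Optim. Appl.* 63 (2016), pp. 1–28.

[JNJ20] Jin, C., Netrapalli, P., and Jordan, M. I. "What is local optimality in nonconvex-nonconcave minimax optimization?" In: *ICML* (2020).

[KLS22] Kuchlbauer, M., Liers, F., and Stingl, M. "Adaptive bundle methods for nonlinear robust optimization". In: *INFORMS J. Comput.* 34 (2022).

[Liu26] Liu, K. *Randomized parallel complexity of weakly convex optimization*. 2026. arXiv:2611.07675.

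[LMZ23] Liang, J., Monteiro, R. D. C., and Zhang, H. *Proximal bundle methods for hybrid weakly convex composite optimization problems*. 2023. arXiv:2303.14896.

[LNN95] Lemaréchal, C., Nemirovskii, A., and Nesterov, Y. "New variants of bundle methods". In: *Math. Program.* 69 (1995).

[LP26] Li, J. and Pan, S. *Optimal oracle complexity for weakly convex optimization*. 2026. arXiv:2608.03246.

[Mak96] Makovoz, Y. "Random approximants and neural networks". In: *J. Approx. Theory* 85 (1996).

[Nol13] Noll, D. "Bundle method for non-convex minimization with inexact subgradients and function values". In: *Computational and analytical mathematics*. Springer, 2013, pp. 555–592.

[NY83] Nemirovski, A. S. and Yudin, D. B. *Problem complexity and method efficiency in optimization*. Wiley, 1983.

[SX22] Siegel, J. W. and Xu, J. "Optimal convergence rates for the orthogonal greedy algorithm". In: *IEEE Trans. Inform. Theory* 68 (2022).

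[TKE88] Tarasov, S. P., Khachiyan, L. G., and Erlikh, I. I. "The method of inscribed ellipsoids". In: *Soviet Math. Dokl.* 37 (1988).

[ZS25] Zhang, Z. and Sra, S. *Linearly convergent algorithms for nonsmooth problems with unknown smooth regions*. 2025. arXiv:2507.19465.
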